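# A Sparse Prior Can Stall a Sine Network: Exponentially Small Convergence Exponents for MG-SpaIR

Claude

*Autonomous unpublished manuscript*

## Abstract

MG-SpaIR restores an image by training shallow networks under an $\ell_0$ penalty on image differences. Its convergence theory gives no rate. We bound the best possible rate guarantee for the first grade, with sine activations and gradient steps, on grayscale images.

Suppose the degradation retains at most $1/64$ as many values as there are pixels and satisfies a rank condition, as $8\times$ block averaging does. Take $n$ observed values, $2n+O(m)$ neurons, and an image at least $Cm^4$ pixels wide. We show that **every observation** admits an open set of initial parameters from which, for all small learning rates, the image at step $k$ approaches its limit at the exact order
$$k^{-1/(2^{m+1}-2)}.$$
These runs satisfy the hypotheses of the MG-SpaIR convergence theorem and, eventually, its spectral contraction condition.

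Conversely, on images of size polynomial in the network width $w$, every run satisfying those hypotheses converges with exponent at least $2^{-O(w\log w)}$. Our examples reach $2^{-\Omega(w)}$. The construction uses aliasing to turn the zero differences selected by the prior into the equations of a planar linkage.

## 1 Introduction

We study how quickly an image settles when an implicit neural representation is fitted to one degraded observation under a sparse gradient prior. In multi-grade training this matters at every stage, because each grade is frozen once its loss appears to have converged.

The MG-SpaIR method of Liao et al. [1] alternates hard thresholding of image differences with gradient steps on the network. For bounded iterates and a small enough learning rate, they prove that the loss converges and that the steps and stationarity residuals tend to zero. They also give a Hessian condition, $\tau<1$, which they interpret as making the parameter recursion contractive.

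One might hope to strengthen these results to linear convergence, at least for noisy data. Without the prior, Sard's theorem shows that for almost every observation all exact fits are regular, and gradient descent approaches them linearly. The prior, however, adds equations stating that certain differences are zero. Noise in the observation does not perturb these equations. We show that they can carry a singularity of exponentially high order.

Our results concern the first grade of a grayscale sine network trained by gradient steps.

- **A lower bound for every observation.** Under the sampling, rank and size conditions (H1)–(H3), an open set of initial parameters gives image error of exact order $k^{-1/(2^{m+1}-2)}$ at all small learning rates. Hence no general guarantee $O(k^{-1/\mathrm{poly}})$ is possible, where poly is a polynomial in the image size and network width. This remains so for generic data.
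- **A limit of the spectral condition.** The slow runs eventually satisfy $\tau<1$.
- **A nearly matching upper bound.** Under the hypotheses of [1], the iterates converge at a polynomial rate. For images of polynomial size, the logarithms of the two worst-case exponents differ by a factor $O(\log w)$.

Section 2 discusses earlier work. Section 3 gives the model and the construction, and Section 4 states the convergence results. Section 5 draws comparisons and Section 6 lists limitations. The proofs are in the appendices.

## 2 Related Work

**Multi-grade learning.** Xu [2] introduced grade-by-grade training. Fang and Xu [3] analyzed its gradient iterations, including a spectral condition, and Zhang, Shen and Xu [4] proved approximation theorems. The algorithm studied here is that of [1] with the SIREN backbone [5].

**Łojasiewicz exponents.** Attouch and Bolte [6] convert gradient inequalities into convergence rates. D'Acunto and Kurdyka [7] bound the exponent in these inequalities for polynomials. Our upper bound is an application of these two works. For freely chosen polynomials, repeated powering is the classical source of exponentially bad exponents; see Kollár [8].

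**Slow convergence in learning.** Xu and Du [9] prove a loss rate of order $k^{-3}$ for overparameterized learning of one ReLU neuron. Josz and Ouyang [10] compute exponents for matrix factorization, matrix sensing and linear networks, and record the Sard argument for generic data. Elhishi, Roux and d'Aspremont [11] obtain sharp worst-case exponents for deep matrix factorization. We know of no earlier one-hidden-layer example whose rate exponent is exponentially small in the width for an open set of data.

**Linkages and aliasing.** Frameworks with flexes of order $2^m-1$ are known, notably the Leonardo structure [12, 13]. Gortler, Holmes-Cerfon and Theran [14] relate such flexes to energy growth. Lemma 3.1 is a variant of this known mechanism. Subsampled exponential sums occur in decimated Prony systems [15], and our cancellations resemble the switching components of discrete tomography. The new step is to realize the linkage through the sparse prior, independently of the observation.

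## 3 Model and Construction

### 3.1 The First Grade of MG-SpaIR

Index the pixels by $0\le x<W$ and $0\le y<H$. A first grade of width $w$ produces the image
$$f(\theta)(x,y)=d+\sum_{j=1}^w c_j\sin(\nu_jx+\xi_jy+b_j).$$
The displayed parameters are an invertible linear function of the SIREN parameters $\theta\in\mathbb R^{4w+1}$. Gradients are taken in $\theta$.

Let $\mathbf A:\mathbb R^{H\times W}\to\mathbb R^n$ be the linear degradation, with masked values deleted. Let $\mathbf B$ list the horizontal and vertical forward differences. We omit padded differences, which are identically zero. For an observation $g$, the objective of [1] is
$$\mathcal L(u,\theta)=\tfrac12\|\mathbf Af(\theta)-g\|^2+\tfrac\beta2\|u-\mathbf Bf(\theta)\|^2+\lambda\|u\|_0 .$$
Throughout, $\lambda,\beta>0$ and $0<\gamma<1$. Starting from $u^0=0$, the algorithm iterates
$$u^{k+1}=\mathrm{hard}_\kappa\big(\gamma\mathbf Bf(\theta^k)+(1-\gamma)u^k\big),\qquad
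\theta^{k+1}=\theta^k-\eta\nabla_\theta\mathcal L(u^{k+1},\theta^k).\tag{1}$$
Here $\mathrm{hard}_\kappa$ sets to zero the entries of modulus at most $\kappa=\sqrt{2\gamma\lambda/\beta}$.

For a convex compact set $\Omega$, put
$$\alpha=\sup_\Omega\|\nabla^2_\theta\mathcal L\|,\qquad \tau=\sup_\Omega\|I-\eta\nabla^2_\theta\mathcal L\|.$$
Call a run *stable* if all $(u^k,\theta^k)$ and $(u^{k+1},\theta^k)$ lie in such a set and $\eta<2/\alpha$. These are the hypotheses of [1, Theorem 4.1].

For a set $S$ of differences, define
$$F_S(\theta)=\tfrac12\|\mathbf Af(\theta)-g\|^2+\tfrac\beta2\|(\mathbf Bf(\theta))_{S^c}\|^2 .$$
We write $a\asymp b$ when each quantity is at most a constant times the other. Constants may depend on the instance, including $m$.

### 3.2 Admissible Degradations

A *domino* is a pixel pair $\{(x,2r),(x,2r+1)\}$, or a single pixel in the last row if $H$ is odd. Let $\mathcal D$ be the space of images constant on dominoes. Fix $m\ge1$ and set
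$$\mu=2^m,\qquad L=5(m+1).$$
We assume:

- **(H1)** $1\le n\le\lfloor H/8\rfloor\lfloor W/8\rfloor$.
- **(H2)** $\mathbf A\mathbf 1\ne0$. For each difference $e$ that is not identically zero on $\mathcal D$, the map $Y\mapsto(\mathbf AY,(\mathbf BY)_e)$ sends $\mathcal D$ onto $\mathbb R^{n+1}$.
- **(H3)** $W\ge2^{11}L^4$.

Condition (H2) holds if $\mathbf A$ has nonnegative entries and each observed value has three dominoes that influence it and no other observed value. Indeed, a difference involves only two dominoes. After prescribing it, we can adjust each observed value through a third.

Thus (H1) and (H2) hold for averaging over $s\times s$ blocks when $s\ge8$ divides $H$ and $W$. They also hold for the $5\times5$ and $7\times7$ Gaussian blurs of [1] followed by decimation by such an $s$. Any mask that retains at least one value may then be applied.

### 3.3 A Chain of Linkages

Let $\omega=(-1+\mathrm i\sqrt{15})/4$. Then $|\omega|=1$ and $2\omega+2\bar\omega+1=0$. Since $\omega+\bar\omega=-1/2$ is not an algebraic integer, $\omega$ is not a root of unity.

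For unit complex numbers $z=(z_j,z_j')_{j=0}^m$, define $K=(K_0,\dots,K_m)$ by
$$K_j=z_j+z_j'+2z_{j+1}+1\quad(j<m),\qquad K_m=2z_m+2z_m'+1.\tag{2}$$
Put $\omega_j=\omega^{(-1)^j}$. The *base configuration* is $z_j=\omega_j$ for all $j$, $z_j'=\omega_j$ for $j<m$, and $z_m'=\bar\omega_m$. It satisfies $K=0$.

**Lemma 3.1.** *There are analytic coordinates $(t,v')\in\mathbb R\times\mathbb R^{2m+1}$, centered at the base configuration, in which $\|K\|\asymp\|v'\|+|t|^\mu$.*

### 3.4 Encoding the Linkage in Zero Differences

**Pairs of neurons.** Neuron $j$ contributes $\operatorname{Re}\big[C_je^{\mathrm i(\nu_jx+\xi_jy)}\big]$ to the vertical difference at $(x,y)$, where
$$C_j=-\mathrm ic_je^{\mathrm ib_j}(e^{\mathrm i\xi_j}-1).$$
Where all $C_j\neq0$, the quantities $(C_j,\nu_j,\xi_j)$ and $d$ are analytic local coordinates.

A *pair* $a$ consists of two neurons with coordinates $(C_a,\nu_a,\xi_a)$ and $(-C_a,\nu_a,\xi_a+\chi)$. We use $n+1$ *fitting pairs* with $\chi=\pi$ and $2L$ *link pairs* with $\chi=\pi/2$. The total width is
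$$w=2n+20m+22.\tag{3}$$
No pair contributes to the vertical differences on rows $y\equiv0\pmod4$. On row $y=2+4r$, only link pairs contribute, and the difference equals
$$\operatorname{Re}\sum_a\Gamma_aZ_a^r e^{\mathrm i\nu_ax},\qquad \Gamma_a=2C_ae^{2\mathrm i\xi_a},\quad Z_a=e^{4\mathrm i\xi_a}.\tag{4}$$

**Four partitions.** Write each expression in (2) as a sum of five unit terms, and list all these terms as $\zeta_1,\dots,\zeta_L$. Let $\phi$ be a permutation of $\{1,\dots,L\}$ whose cycles are the sets of occurrences of the same variable. For this purpose the constant $1$ counts as a variable.

Index the link pairs by $a=(\ell,\pm)$, and partition them in four ways:

- $\pi_1$ has blocks $\{(\ell,+),(\ell,-)\}$.
- $\pi_2$ has blocks $\{(\ell,+),(\phi(\ell),-)\}$.
- $\pi_3$ has blocks $\{(\ell,+),(\ell+1,-)\}$, with indices modulo $L$.
- $\pi_4$ has, for each $j$ and each sign, the block of five pairs of that sign belonging to $K_j$.

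Let $\langle a\rangle_h\in\{1,\dots,L\}$ number the block of $\pi_h$ containing $a$. By Bertrand's postulate, choose primes $p_h\in(2^{h-1}L,2^hL)$ for $h=1,\dots,4$. Put $q_h=p_1p_2p_3p_4/p_h$. By (H3), $4Lq_h\le W$.

For $\nu\in\mathbb R$, $\Gamma\in\mathbb C$ and $|Z|=1$, assign the link parameters by
$$\nu_a=\nu+2\pi\sum_{h=1}^4\frac{\langle a\rangle_h}{p_h},\qquad
\Gamma_{(\ell,\pm)}=\pm\Gamma,\qquad Z_{(\ell,\pm)}=Z\zeta_\ell.\tag{5}$$
On the columns $x\in q_h\mathbb Z$, two link frequencies alias exactly when their pairs share a block of $\pi_h$.

**The support.** Let $S^c$ consist of the following vertical differences. All other differences belong to $S$.

| Rows | Columns | Purpose |
|---|---|---|
| $y\equiv0\pmod 4$ | all | keep the neurons paired |
| $y\equiv2\pmod 4$ | $q_1\mathbb Z\cup q_2\mathbb Z$ | tie together copies of a variable |
| $y=2$ | $q_3\mathbb Z$ | equalize the link amplitudes |
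| $y=6$ | $q_4\mathbb Z$ | impose $K=0$ |

**Proposition 3.2.** *Assume (H1)–(H3) and (3). For every $g\in\mathbb R^n$ and $M>0$, there is $\theta^*$ such that:*

1. *$F_S(\theta^*)=0$, and $|(\mathbf Bf(\theta^*))_e|>M$ for every $e\in S$;*
2. *the Jacobian of $f$ at $\theta^*$ is injective;*
3. *in suitable analytic coordinates $(\sigma,t,v)$ centered at $\theta^*$, with $t$ scalar,*
$$F_S=\|v\|^2+t^{2\mu}.\tag{6}$$

Lemma 3.1 and Proposition 3.2 are proved in Appendix A.

## 4 Convergence Analysis

**Theorem 4.1 (Lower bound).** *Assume (H1)–(H3), and let the width be given by (3). For every observation $g\in\mathbb R^n$, all $\lambda,\beta>0$ and all $\gamma\in(0,1)$, there are a nonempty open set $\mathcal O\subset\mathbb R^{4w+1}$ and $\eta_0>0$ with the following property. If $u^0=0$, $\theta^0\in\mathcal O$ and $0<\eta<\eta_0$, then:*

1. *The run (1) is stable. All pairs $(u^k,\theta^{k'})$ with $k,k'$ sufficiently large lie in a convex compact set on which $\tau<1$.*
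2. *The run converges to a local minimizer $(u^\infty,\theta^\infty)$ of $\mathcal L$ with $\mathbf Af(\theta^\infty)=g$.*
3. *As $k\to\infty$,*
$$\|f(\theta^k)-f(\theta^\infty)\|\asymp\|\theta^k-\theta^\infty\|\asymp k^{-1/(2\mu-2)},$$
$$\mathcal L(u^k,\theta^k)-\mathcal L(u^\infty,\theta^\infty)\asymp k^{-\mu/(\mu-1)}.$$

**Theorem 4.2 (Upper bound).** *For any image size, width $w$, linear degradation and observation, every stable run of (1) has a limit $\theta^\infty$, and*
$$\|\theta^k-\theta^\infty\|+\|f(\theta^k)-f(\theta^\infty)\|=O(k^{-1/R}),\qquad R=\big(12w(H+W+2)\big)^{4w+1}.$$

Both theorems are proved in Appendix B.

## 5 Comparisons

**The two bounds.** Take $n=1$, $H=8$ and $W=2^{11}L^4$, and observe one $8\times8$ block average. Then $w=20m+24$ and the image has $O(w^4)$ pixels. Theorem 4.1 gives the exponent $2^{-\Theta(w)}$, while Theorem 4.2 guarantees $2^{-O(w\log w)}$. For unmasked $8\times$ super-resolution of a $W\times W$ image, Theorem 4.1 gives the exponent $2^{-\Omega(W^{1/4})}$.

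**The spectral condition.** The quantity $\tau$ is computed with $u$ frozen. It therefore counts curvature from differences in $S$, although $u$ follows these differences during the iteration. This is why $\tau<1$ can coexist with the degeneracy (6). The convergence asserted in [1, Theorem B.6] cannot be strengthened to linear convergence.

**Stopping by the loss.** Along the slow runs, the loss gap is $o(1/k)$. The image error is comparable to the $2^{m+1}$-th root of that gap. Reaching and keeping image accuracy $\varepsilon$ takes order $\varepsilon^{-(2^{m+1}-2)}$ iterations as $\varepsilon\to0$.

**Removing the prior.** Let $F=\frac12\|\mathbf Af-g\|^2$. By Sard's theorem, almost every $g$ is a regular value of $\mathbf Af$. For such $g$, we have $\|\nabla F\|\ge c\sqrt F$ near each exact fit; compare [10, Proposition 3.4]. Stable gradient descent on $F$ that converges to an exact fit then converges linearly. The slow approach to exact fits in Theorem 4.1 is therefore caused by the prior.

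## 6 Conclusion

An $\ell_0$ gradient prior can give a one-hidden-layer sine network local minimizers of exponentially high order. Under (H1)–(H3) this happens for every observation. The first-grade convergence theorem of [1] can be improved to a polynomial rate for the iterates, but its worst-case exponent must be exponentially small in the width.

The lower bound is asymptotic and requires large images. Its initial parameters are specially constructed, and we make no claim about the probability of slow convergence under standard random initialization. The limit images need not lie in $[0,1]$. We do not cover Adam, WIRE, later grades, or the lightly masked $2\times$ downsampling used in the experiments of [1]. The logarithmic gap between the bounds remains open.

## Appendix A: Analysis of the Construction

We repeatedly use the confluent Vandermonde theorem. If $a_1,\dots,a_N$ are distinct nonzero complex numbers, then the sequences $a_j^x$ and $xa_j^x$ are linearly independent on any $2N$ consecutive integers.

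### A.1 The Linkage

*Proof of Lemma 3.1.* Let $t_j,t_j'$ be the angular displacements of $z_j,z_j'$. For $j<m$, the linear part of $K_j$ is
$$\mathrm i\omega_j(t_j+t_j')+2\mathrm i\bar\omega_jt_{j+1}.$$
It is invertible in $(t_j',t_{j+1})$, because $\omega_j$ and $\bar\omega_j$ are independent over $\mathbb R$. Hence $t=t_0$ and $v'=(K_0,\dots,K_{m-1},t_m')$ are local coordinates.

On $K_j=0$, the implicit function theorem gives $t_j'=-t_j+O(t_j^2)$ and $t_{j+1}=O(t_j^2)$. The real part of $\bar\omega_jK_j=0$ then reads
$$2\operatorname{Im}(\omega_j^2)\,t_{j+1}=t_j^2+O(|t_j|^3),\qquad |\operatorname{Im}\omega_j^2|=\sqrt{15}/8.$$
Thus $|t_m|\asymp|t|^{2^m}$ on $v'=0$. Moving off this curve at fixed $t$ changes $t_m$ by $O(\|v'\|)$.

Finally, $K_m$ has invertible differential in $(t_m,t_m')$, so $|K_m|\asymp|t_m|+|t_m'|$. These estimates give the claim. ∎

### A.2 Choice of Frequencies

Use (5) at the base configuration with $Z=-1$. Then $Z_a\ne1$, so no link neuron has $e^{\mathrm i\xi}=1$.

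The labels $\langle a\rangle_h$ determine $a$, so the numbers $e^{\mathrm i\nu_a}$ are distinct. By avoiding countably many $\nu$, we arrange two further properties:

- All the numbers $e^{\pm\mathrm i\nu_a}$ are distinct.
- For each $h$, the numbers $e^{\pm\mathrm iq_h\nu_a}$ are distinct when $a$ ranges over representatives of the blocks of $\pi_h$.

A fitting pair with $0<\xi_a<\pi$ produces the image
$$\operatorname{Re}\Big[\frac{C_a}{\mathrm i\sin\xi_a}\,e^{\mathrm i(\nu_ax+2\xi_a\lfloor y/2\rfloor)}\Big]\in\mathcal D.\tag{7}$$

**Lemma A.1.** *The fitting frequencies can be chosen so that:*

- **(a)** *The functions $e^{\pm\mathrm i(\nu_ax+\xi_ay)}\cdot\{1,x,y\}$, over all pairs $a$, are linearly independent on the rows $y\equiv0\pmod4$ with $y\le H-2$.*
- **(b)** *The corresponding functions over all neurons are linearly independent on the rows $0\le y\le H-2$.*
- **(c)** *Let $Y$ be the sum of the images (7), as a real-linear function of the fitting amplitudes. For each $e$ in (H2), the map $(\mathbf AY,(\mathbf BY)_e)$ is onto $\mathbb R^{n+1}$. Moreover, $\mathbf AY$ is onto $\mathbb R^n$ when any one amplitude is set to zero.*

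*Proof.* There are finitely many requirements. Each asks for full rank of a matrix that is analytic on the connected set $(\mathbb R\times(0,\pi))^{n+1}$. It suffices to satisfy each one somewhere.

The images (7) span $\mathcal D$ as their parameters vary. Indeed, an element of $\mathcal D$ orthogonal to them all has a Fourier transform, indexed by dominoes, that vanishes on an open set. By (H2), each requirement in (c) can therefore be met by selecting $n+1$, respectively $n$, such images.

For (a) and (b), put $H'=\lfloor H/8\rfloor$ and $W'=\lfloor W/8\rfloor$. Distribute the fitting pairs among $W'+1$ horizontal frequencies, with at most $H'$ pairs at each. Make these frequencies, the link frequencies, and all their negatives distinct modulo $2\pi$. Among pairs with the same horizontal frequency, make the values $e^{4\mathrm i\xi_a}$ distinct.

Since $4(W'+1+2L)\le W$, the Vandermonde theorem in $x$ splits any linear relation by horizontal frequency and by power of $x$. For (a), each resulting relation involves at most $H'$ vertical frequencies on at least $2H'$ consecutive multiples of $4$. For (b), it involves at most $2H'$ frequencies on $H-1\ge4H'$ consecutive rows. The Vandermonde theorem in $y$ finishes both cases. ∎

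### A.3 Absence of Other Zero Differences

**Lemma A.2.** *If the vertical difference at $(x,2+4r)$ belongs to $S$, then at the base configuration*
$$T:=\sum_{a=(\ell,\pm)}\pm\zeta_\ell^r\prod_{h=1}^4e^{2\pi\mathrm i\langle a\rangle_hx/p_h}\ne0.$$

*Proof.* Let $I=\{h:p_h\nmid x\}$ and $P=\prod_{h\in I}p_h$. Each product in $T$ is a primitive $P$-th root of unity. Two products agree exactly when their pairs share a block of the common refinement of the partitions $\pi_h$, $h\in I$.

Since $P$ is squarefree, its primitive roots of unity are linearly independent over $\mathbb Q$. Cyclotomic fields of coprime orders are linearly disjoint, and every $p_h>5$. These roots thus remain independent over $\mathbb Q(e^{2\pi\mathrm i/15})$, which contains $\omega$. So it suffices to find one block of the refinement on which $\sum\pm\zeta_\ell^r\ne0$.

The cases $I=\emptyset,\{1\},\{2\}$ do not occur, because they give $x\in q_1\mathbb Z\cup q_2\mathbb Z$. Three cases remain.

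- Suppose $|I|\ge2$. The matchings $\pi_1,\pi_2,\pi_3$ are pairwise different, and $\pi_4$ separates the two elements of each of their blocks. The refinement therefore has a singleton block.
- Suppose $I=\{3\}$. Membership in $S$ gives $r\ne0$. The block sums $\zeta_\ell^r-\zeta_{\ell+1}^r$ cannot all vanish, since $\omega^r\ne1$.
- Suppose $I=\{4\}$. Membership in $S$ gives $r\ne1$. The block sums are $\pm(4\operatorname{Re}\omega^r+1)$. They vanish only if $\omega^r=\omega^{\pm1}$, which for $r\ge0$ forces $r=1$. ∎

### A.4 The Normal Form

We use one elementary reduction. Let $G=(G_1,G_2)$ be analytic in coordinates $(p,v)$. Suppose $G_1(p,0)=0$ for all $p$, and $\partial_vG_1(0,0)$ is injective. Then, locally,
$$\|G(p,v)\|\asymp\|v\|+\|G_2(p,0)\|.\tag{8}$$
This follows from $\|G_1\|\asymp\|v\|$ and $G_2(p,v)=G_2(p,0)+O(\|v\|)$.

*Proof of Proposition 3.2.*

**Step 1: Amplitudes.** Fix the frequencies of Section A.2 and put $d=0$. The image is now real-linear in $\Gamma$ and the fitting amplitudes. Every difference in $S^c$ vanishes, by (4), (5) and $K=0$.

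By Lemma A.1(c), the equation $\mathbf Af=g$ has a solution. On the subspace $\{\mathbf Af=0\}$, the same lemma shows three things:

- $\Gamma$ can take any complex value.
- Any single fitting amplitude can take any complex value.
- No horizontal difference, and no vertical difference on an odd row, vanishes identically.

Each remaining difference in $S$ equals $\operatorname{Re}(\Gamma Z^re^{\mathrm i\nu x}T)$. By Lemma A.2 it does not vanish identically either.

Choose a vector in this subspace at which all these amplitudes and differences are nonzero. Add a large multiple of it to a solution of $\mathbf Af=g$. This gives $\theta^*$ satisfying assertion 1, with every $C_j\ne0$.

**Step 2: Injectivity.** Dots denote components of a tangent vector. If $\dot f=0$, then
$$\operatorname{Re}\sum_j\big(\dot C_j+\mathrm iC_j(\dot\nu_jx+\dot\xi_jy)\big)e^{\mathrm i(\nu_jx+\xi_jy)}=0$$
on the rows $0\le y\le H-2$. Lemma A.1(b) gives $\dot C_j=\dot\nu_j=\dot\xi_j=0$. Then $\dot d=0$, which proves assertion 2.

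**Step 3: The pair relations.** Let $\mathcal M_1$ be the local submanifold on which all neurons remain paired. The vertical differences on rows $y\equiv0\pmod4$ vanish on $\mathcal M_1$. Their differential at $\theta^*$ is
$$\operatorname{Re}\sum_a\Big[\dot C_a+\dot C_a'+\mathrm iC_a\big((\dot\nu_a-\dot\nu_a')x+(\dot\xi_a-\dot\xi_a')y\big)\Big]e^{\mathrm i(\nu_ax+\xi_ay)},$$
where primes refer to the second neuron of a pair. By Lemma A.1(a), its kernel is exactly the tangent space of $\mathcal M_1$.

**Step 4: The copying relations.** Let $\mathcal M_2\subset\mathcal M_1$ be the submanifold on which (5) holds. Its coordinates are $\nu,\Gamma,Z,z,d$ and the parameters of the fitting pairs. The differences in the first three lines of the table vanish on $\mathcal M_2$.

Take a vector tangent to $\mathcal M_1$ that annihilates their differentials. Differentiate (4) on $x\in q_h\mathbb Z$. This progression contains at least $4L$ pixels. The Vandermonde theorem therefore gives, for each block $Q$ of $\pi_h$,
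$$\sum_{a\in Q}\Gamma_aZ_a^r\Big(\frac{\dot\Gamma_a}{\Gamma_a}+r\frac{\dot Z_a}{Z_a}\Big)=0,\qquad
\sum_{a\in Q}\Gamma_aZ_a^r\,\dot\nu_a=0.$$
We use these equations for $r=0$, $h\in\{1,3\}$, and for $r=1$, $h\in\{1,2\}$. In each case $Q$ has two elements, with opposite nonzero values of $\Gamma_aZ_a^r$.

The matchings $\pi_1$ and $\pi_3$ connect all link pairs. Hence $\dot\nu_a$ and $\dot\Gamma_a/\Gamma_a$ do not depend on $a$. The matchings $\pi_1$ and $\pi_2$ then show that $\dot Z_a/Z_a$ depends only on the variable that $a$ represents. Thus the vector is tangent to $\mathcal M_2$.

**Step 5: The linkage and the data.** On $\mathcal M_2$, the difference at $(x,6)$ for $x\in q_4\mathbb Z$ is
$$\operatorname{Re}\Big[\Gamma Z\sum_{j=0}^mK_j(z)\big(e^{\mathrm i\nu_{j,+}x}-e^{\mathrm i\nu_{j,-}x}\big)\Big],$$
where $\nu_{j,\pm}$ represent the blocks of $\pi_4$. By the Vandermonde theorem, these values form an injective real-linear function of $K$, uniformly near $\theta^*$. Consequently,
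$$F_S|_{\mathcal M_2}\asymp\|K(z)\|^2+\|\mathbf Af-g\|^2.$$

Replace $z$ by the coordinates of Lemma 3.1. By Lemma A.1(c), we may also replace $n$ real components of the fitting amplitudes by $\mathbf Af-g$. Now apply (8) twice, using Steps 3 and 4. We obtain analytic coordinates in which
$$F_S\asymp\|v\|^2+t^{2\mu}.\tag{9}$$
Here $v$ collects $v'$, $\mathbf Af-g$, and the coordinates transverse to $\mathcal M_2$. The remaining coordinates are $\sigma$.

**Step 6: Exact form.** By (9), the Hessian in $v$ is positive definite at the origin. Shift $v$ by its analytic local minimizer for fixed $(\sigma,t)$. Taylor's formula then gives
$$F_S=v^{\mathsf T}N(\sigma,t,v)v+\psi(\sigma,t),$$
with $N$ analytic, symmetric and positive definite.

By (9), $\psi\asymp t^{2\mu}$. Hence $\psi=t^{2\mu}\psi_0$ with $\psi_0$ analytic and positive. Replacing $v$ by $N^{1/2}v$ and $t$ by $t\psi_0^{1/(2\mu)}$ proves (6). ∎

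## Appendix B: Analysis of the Iteration

### B.1 Descent on a Fixed Support

In this subsection $S$ is arbitrary. For $u$ supported in $S$, put
$$r=u_S-(\mathbf Bf(\theta))_S,\qquad E=F_S+\tfrac\beta2\|r\|^2,\qquad D=\|\nabla F_S\|+\|r\|.$$
If the support is exactly $S$, then $\mathcal L=E+\lambda|S|$. A subscript $k$ denotes evaluation at $(u^k,\theta^k)$.

**Lemma B.1.** *Let $\Omega$ be convex and compact, and let $0<\eta\le\bar\eta<2/\alpha$. Suppose $u^k$ and $u^{k+1}$ have support $S$, and $(u^{k+1},\theta^k),(u^{k+1},\theta^{k+1})\in\Omega$. Then*
$$E_k-E_{k+1}\ge c\eta D_k^2,\qquad \|\theta^{k+1}-\theta^k\|\le C\eta D_k,\tag{10}$$
*with $c,C>0$ independent of $k$ and $\eta$.*

*Proof.* The first update in (1) multiplies $r_k$ by $1-\gamma$. It lowers $E$ by $\frac\beta2\gamma(2-\gamma)\|r_k\|^2$. The second update uses the gradient
$$G_k=\nabla F_S(\theta^k)-\beta(1-\gamma)J_S^{\mathsf T}r_k,$$
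where $J_S$ is the Jacobian of $(\mathbf Bf)_S$ at $\theta^k$. It lowers $E$ by at least $\eta(1-\bar\eta\alpha/2)\|G_k\|^2$. Since $J_S$ is bounded, $\|G_k\|+\|r_k\|\asymp D_k$, and (10) follows. ∎

The next lemma is the standard Łojasiewicz argument [6].

**Lemma B.2.** *Let $R\ge2$ and $\Delta_k=E_k-E^*\ge0$. Suppose (10) and $D_k\ge c\Delta_k^{1-1/R}$ hold for $k_0\le k<k_1$. Then*
$$\sum_{k_0\le k<k_1}\|\theta^{k+1}-\theta^k\|\le C\Delta_{k_0}^{1/R}.$$
*If $k_1=\infty$ and $R>2$, then $\theta^k$ converges, $\Delta_k=O(k^{-R/(R-2)})$, and $\|\theta^k-\theta^\infty\|=O(k^{-1/(R-2)})$.*

*Proof.* If $\Delta_k=0$, then (10) makes the remaining steps zero. Otherwise, concavity gives
$$\Delta_k^{1/R}-\Delta_{k+1}^{1/R}\ge c\eta\Delta_k^{1/R-1}D_k^2\ge c\eta D_k.$$
Summing proves the length bound.

Also $\Delta_k-\Delta_{k+1}\ge c\eta\Delta_k^{2-2/R}$. For $R>2$, convexity shows that $\Delta_k^{2/R-1}$ increases by at least $c\eta$ per step. This bounds $\Delta_k$. The length bound applied to the tail then bounds the distance to the limit. ∎

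### B.2 An Open Set of Slow Runs

Take $S$ and $\theta^*$ from Proposition 3.2 with $M=\kappa/\gamma$, and put $u^*=\mathbf Bf(\theta^*)$. All residuals vanish at this point. With $J$ the Jacobian of $f$,
$$\nabla_\theta^2\mathcal L(u^*,\theta^*)=J^{\mathsf T}(\mathbf A^{\mathsf T}\mathbf A+\beta\mathbf B^{\mathsf T}\mathbf B)J.$$
This matrix is positive definite, because $J$ is injective, $\ker\mathbf B$ consists of the constant images, and $\mathbf A\mathbf 1\ne0$.

Choose a product $\Omega$ of small closed balls around $u^*$ and $\theta^*$ on which:

- the Hessian remains positive definite;
- $f$ is bi-Lipschitz and (6) holds;
- the thresholding step returns support exactly $S$.

Fix $\bar\eta\in(0,2/\alpha)$. Then $\tau<1$ on $\Omega$ for every $0<\eta\le\bar\eta$. Setting $\rho=(\|v\|^2+\frac\beta2\|r\|^2)^{1/2}$, we have
$$E=\rho^2+t^{2\mu},\qquad D\asymp\rho+|t|^{2\mu-1}.\tag{11}$$

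**Lemma B.3.** *There is $\varepsilon>0$ such that the following holds for all $0<\eta\le\bar\eta$. Start (1) within distance $\varepsilon$ of $(u^*,\theta^*)$, with support $S$ and $\rho_0<\varepsilon t_0$. Then the run stays in $\Omega$ and converges. As $k\to\infty$,*
$$\|\theta^k-\theta^\infty\|\asymp k^{-1/(2\mu-2)},\qquad E_k\asymp k^{-\mu/(\mu-1)}.$$

*Proof.*

**Step 1: Trapping and upper bounds.** By (11), $D\ge cE^{1-1/(2\mu)}$. A single step from a sufficiently small neighborhood of $(u^*,\theta^*)$ stays in $\Omega$. Up to and including a first exit from that neighborhood, Lemmas B.1 and B.2 give
$$\|\theta^k-\theta^0\|\le CE_0^{1/(2\mu)},\qquad \|r_k\|\le C\sqrt{E_0}.$$
For small $\varepsilon$, there is therefore no exit. The neighborhood can be made as small as we wish, uniformly in $\eta$.

Lemma B.2 with $R=2\mu$ and $E^*=0$ gives convergence and both upper bounds. In particular, $E_k\to0$ and $t_k\to0$.

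**Step 2: Entry into the region $\mathcal R=\{t>0,\ \rho<t^\mu\}$.** Suppose the initial point is outside $\mathcal R$. Then $E_0\le2\rho_0^2$.

As long as $\rho_k\ge|t_k|^\mu$, we have $D_k\ge c\sqrt{E_k}$. By Lemma B.2 with $R=2$, the total change of $t$ during these steps is at most $C\rho_0\le C\varepsilon t_0\le t_0/2$. Since $t_k\to0$, this phase must end. It ends at a point of $\mathcal R$.

**Step 3: Invariance of $\mathcal R$.** In $\mathcal R$, the ratio $Q_k=E_k/t_k^{2\mu}$ lies in $[1,2)$. By (10) and (11), $|t_{k+1}-t_k|\le C\eta t_k^\mu$. Since $\mu\ge2$ and $t_k$ is small,
$$t_{k+1}\ge t_k/2,\qquad (t_k/t_{k+1})^{2\mu}\le1+C\eta t_k^{\mu-1}.\tag{12}$$
If $Q_k\le3/2$, then $E_{k+1}\le E_k$ and (12) give $Q_{k+1}<2$.

If $Q_k>3/2$, then $\rho_k^2>E_k/3$, so $E_{k+1}\le(1-c\eta)E_k$. For small $t_k$, this and (12) give $Q_{k+1}\le Q_k$. In both cases the run remains in $\mathcal R$.

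**Step 4: Lower bounds.** For large $N$, let $k<N$ be the last index after entry into $\mathcal R$ with $t_k\ge2t_N$. By (12), $t_k<4t_N$. The Cauchy–Schwarz inequality and (10) yield
$$t_N\le t_k-t_N\le C\eta\sum_{j=k}^{N-1}D_j\le C\sqrt{\eta NE_k}\le C\sqrt{\eta N}\,t_N^\mu.$$
Hence $t_N\ge c(\eta N)^{-1/(2\mu-2)}$. Finally, $\|\theta^N-\theta^\infty\|\ge ct_N$ and $E_N\ge t_N^{2\mu}$. ∎

### B.3 Proof of Theorem 4.1

It remains to start from $u^0=0$. Choose $\bar\theta$ with $v=0$ and $t>0$, so close to $\theta^*$ that $((\mathbf Bf(\bar\theta))_S,\bar\theta)$ satisfies the conditions of Lemma B.3. At this point $\rho=0$.

Run (1) from $(0,\bar\theta)$ with $\eta=0$. Since $M=\kappa/\gamma$, for $\bar\theta$ close to $\theta^*$ every thresholding step returns support $S$, with no ties. Therefore
$$u^k_S=\big(1-(1-\gamma)^k\big)(\mathbf Bf(\bar\theta))_S.$$
At some finite index $k_0$, the strict conditions of Lemma B.3 hold.

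The first $k_0$ steps depend continuously on $(\theta^0,\eta)$ near $(\bar\theta,0)$, with unchanged supports. The conditions thus hold at step $k_0$ for all $\theta^0$ in an open neighborhood $\mathcal O$ of $\bar\theta$ and all $0<\eta<\eta_0$, for some $\eta_0\le\bar\eta$.

The first $k_0$ iterates are uniformly bounded, and all later ones lie in the product set $\Omega$. After reducing $\eta_0$, every such run is stable. This proves assertion 1.

At the limit, $E=0$. Both quadratic terms of $\mathcal L$ vanish, and no nearby $u$ has smaller support. This proves assertion 2. Assertion 3 follows from Lemma B.3 and the bi-Lipschitz property of $f$. ∎

### B.4 Proof of Theorem 4.2

We use the theorem of D'Acunto and Kurdyka [7]. If a real polynomial $P$ of degree $\delta\ge2$ in $N$ variables satisfies $P(0)=0$ and $\nabla P(0)=0$, then near $0$,
$$\|\nabla P\|\ge c|P|^{1-1/R_0},\qquad R_0=\delta(3\delta-3)^{N-1}.$$
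Such an inequality holds trivially if $P\equiv0$ or $\nabla P(0)\ne0$.

**Step 1: The support stabilizes.** By [1, Theorem 4.1(ii)], a stable run satisfies $\|u^{k+1}-u^k\|\to0$. Every nonzero entry of $u^k$ exceeds $\kappa$ in modulus, so the support is eventually a fixed set $S$.

Lemma B.1 gives $E_k\downarrow E^*$ and $D_k\to0$. Thus $F_S=E^*$ at every cluster point $\hat\theta$ of $(\theta^k)$.

**Step 2: A polynomial chart.** Near $\hat\theta$, write each of $\nu_j,\xi_j,b_j$ as its value at $\hat\theta$ plus $2\arctan s$, with a separate variable $s$ for each. Use
$$e^{2\mathrm i\arctan s}=\frac{(1+\mathrm is)^2}{1+s^2},\qquad
Q=\prod_{j=1}^w(1+s_{\nu_j}^2)^W(1+s_{\xi_j}^2)^H(1+s_{b_j}^2).$$
Every entry of $Qf$ is a polynomial of degree at most $2w(H+W+1)+1$. Hence $P=Q^2(F_S-E^*)$ is a polynomial in $4w+1$ variables, of degree at most $4w(H+W+2)$. Its value of $R_0$ is at most $R$. Therefore, near $\hat\theta$,
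$$\|\nabla F_S\|\ge c\|\nabla P\|-C|P|\ge c'|F_S-E^*|^{1-1/R}.$$

**Step 3: The rate.** The cluster set is compact, so the last inequality holds at $\theta^k$ for all large $k$, with one constant. Since $R\ge2$ and $r_k\to0$,
$$(E_k-E^*)^{1-1/R}\le|F_S(\theta^k)-E^*|^{1-1/R}+C\|r_k\|^{2-2/R}\le CD_k.$$
Lemma B.2 gives $\|\theta^k-\theta^\infty\|=O(k^{-1/(R-2)})$. Local Lipschitz continuity of $f$ completes the proof. ∎
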